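\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the Exact Decay Threshold for Convergence to Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the properness of a sequence of averaging maps may
fade before consensus is lost. Let the hull of the agents be spanned by
$m\ge3$ points, and let step $t$ shrink it in Hausdorff distance by a
margin of order $\lambda_t$. For nonincreasing $\lambda_t$, consensus is
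guaranteed if and only if $\sum\lambda_t/(\log t)^{m-3}=\infty$. The maps
need not be continuous. The theorem of Lorenz and Lorenz is the case of
equicontinuous maps and constant $\lambda_t$. The exponent becomes $m-2$
under summable perturbations, and it becomes $0$ if the steps are
themselves of order $\lambda_t$. The exponent $m-r$ decides whether a
limit hull with $r$ vertices can occur. Uniformly Lipschitz
counterexamples show that all these thresholds are sharp.
\end{abstract}

\section{Introduction}
This note concerns discrete-time systems in which finitely many agents
repeatedly move within a hull of their current positions. Such systems
model opinion formation, distributed agreement and the iteration of means
\cite{Moreau,AB,Krause}. Extending a result of Krause \cite{Krause},
Lorenz and Lorenz \cite{LL} proved convergence to consensus under arbitrary
switching in an equicontinuous and equiproper family of averaging maps.
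Equiproper means that the hull shrinks by a margin which may depend on the
state but not on time. They also gave two systems with fading margins, of
which one reaches consensus and the other does not. Their theorem does not
distinguish between the two.

We drop equicontinuity and replace equiproperness by a series test on the
margins, which is exact for nonincreasing margins. Divergence of the sum
of the margins turns out not to be enough. For instance, margins of order
$1/t$ force four agents to agree, in any dimension, but they do not force
five agents in the plane to agree. We also find the exact tests for
perturbed systems, for systems with small steps, and for partial collapse
of the hull.

The results are stated in Section~\ref{sec:result} and related to earlier
work in Section~\ref{sec:comp}. Section~\ref{sec:ex} contains examples and
counterexamples. The proofs are in the Appendix.

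\section{Convergence result}\label{sec:result}
We use the setting of \cite{LL}. There are $n$ agents with positions in
$S\subset\R^d$, and the profile $x=(x^1,\dots,x^n)$ evolves by
\begin{equation}\label{eq:sys}
x(t+1)=f_t(x(t)),\qquad t=0,1,\dots,
\end{equation}
where $f_t:S^n\to S^n$. A profile is a \emph{consensus} if all $x^i$ are
equal. Points carry the Euclidean norm, tuples carry the maximum of the
norms of their points, $\B$ is the closed unit ball, and $d_H$ is the
Hausdorff distance.

Fix a continuous map $y:S^n\to S^m$ whose hull
\[V(x)=\conv\{y^1(x),\dots,y^m(x)\}\]
contains $x^1,\dots,x^n$ and lies in $S$. The main example is
$y=\mathrm{id}$, with $m=n$. Repeating points if necessary, we take
$m\ge3$. We assume that the hull of a consensus is a single point. This is
used tacitly in \cite{LL} and cannot be omitted there or here
(Example~\ref{ex:hull}). A map $f$ is \emph{$y$-averaging} if
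$V(f(x))\subset V(x)$ for all $x$.

\begin{defn}
Let $\lambda=(\lambda_t)$ be a sequence in $[0,1]$. A sequence $(f_t)$ of
$y$-averaging maps is \emph{$\lambda$-proper} if there is a lower
semicontinuous $\delta:S^n\to[0,\infty)$, positive at every profile that
is not a consensus, such that
\begin{equation}\label{eq:proper}
d_H\bigl(V(f_t(x)),V(x)\bigr)\ge\lambda_t\,\delta(x)
\quad\text{for all }t,x.
\end{equation}
It has \emph{small steps} if on each compact subset of $S^n$ there is a
constant $c$ with $\|y(f_t(x))-y(x)\|\le c\lambda_t$ for all $t,x$.
\end{defn}

The tests are expressed by the functions
\[
\ph_k(s)=\frac{s}{L(s)^k},\qquad L(s)=1+\max\{0,\log(1/s)\},
\]
with $\ph_k(0)=0$. For monotone margins they take a simpler form.

\begin{lem}\label{lem:mono}
If $\lambda$ is nonincreasing and $k\ge0$, then $\sum\ph_k(\lambda_t)$
and $\sum_{t\ge2}\lambda_t/(\log t)^k$ converge or diverge together.
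\end{lem}

Our main theorem is the following.

\begin{thm}\label{thm:main}
Let $(f_t)$ be a $\lambda$-proper sequence of $y$-averaging maps. Suppose
that
\begin{enumerate}
\item[(a)] $\sum_t\ph_{m-3}(\lambda_t)=\infty$, or
\item[(b)] $(f_t)$ has small steps and $\sum_t\lambda_t=\infty$.
\end{enumerate}
Then for every solution of \eqref{eq:sys} there is $\gamma\in S$ such that
$x^i(t)\to\gamma$ for all $i$.
\end{thm}

When the margin is proportional to the size of the hull, there is also a
rate.

\begin{cor}\label{cor:rate}
If \eqref{eq:proper} holds with $\delta(x)=\diam V(x)$, then
\[
\diam V(x(T))\le2\diam V(x(0))\,
e^{-c_m\sum_{t<T}\ph_{m-3}(\lambda_t)},
\]
where $c_m>0$ depends only on $m$.
\end{cor}

Next we allow errors, so that the hulls need no longer be nested. A
\emph{perturbed solution} is a sequence $x(t)\in S^n$ with
\[
\sum_t d_H\bigl(V(x(t+1)),V(f_t(x(t)))\bigr)<\infty.
\]
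For Lipschitz $y$ this includes $x(t+1)=f_t(x(t))+e(t)$ with
$\sum\|e(t)\|<\infty$.

\begin{thm}\label{thm:pert}
Let $S$ be closed, let $(f_t)$ be $\lambda$-proper, and let $2\le r\le m$.
If $\sum_t\ph_{m-r}(\lambda_t)=\infty$, then the hulls of every perturbed
solution converge to a polytope with fewer than $r$ vertices. In
particular, $\sum_t\ph_{m-2}(\lambda_t)=\infty$ implies that every
perturbed solution converges to a consensus.
\end{thm}

These conditions cannot be weakened, even for very regular maps.

\begin{thm}\label{thm:sharp}
Let $d\ge2$, $S=\R^d$, $y=\mathrm{id}$ and $2\le r\le m=n$. Let $\lambda$
be positive and nonincreasing with $\sum_t\ph_{m-r}(\lambda_t)<\infty$.
Then there is a $\lambda$-proper sequence of averaging maps with a common
Lipschitz constant which has a perturbed solution whose hulls converge to
a polytope with exactly $r$ vertices. For $r\ge3$ this is an exact
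solution of \eqref{eq:sys}.
\end{thm}

Taking $r=3$ shows that, for nonincreasing $\lambda$, condition (a) is
necessary and sufficient for consensus in all $\lambda$-proper systems
with the given $m$. Condition (b) is sharp for every $\lambda$
(Example~\ref{ex:damp}). We do not claim that the logarithmic tests are
necessary for non-monotone $\lambda$, or for each particular $y$. For
example, if $d=1$ or the hulls are coordinate boxes, then $d_H$ is at most
the total decrease of the side lengths. The proof of
Theorem~\ref{thm:main} then works whenever $\sum\lambda_t=\infty$.

The positive results rest on a geometric theorem. A \emph{chain} is a
sequence of $m$-tuples $z(t)$ in a Euclidean space whose convex hulls
$P_t$ satisfy $P_{t+1}\subset P_t$. Put
\[
\Delta_t=d_H(P_t,P_{t+1}),\qquad
\Theta_T=\sum_{t<T}\|z(t+1)-z(t)\|.
\]

\begin{thm}\label{thm:chain}
There is a constant $C_m$ such that every chain with $\diam P_0\le1$
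satisfies
\begin{gather}
\sum_t\ph_{m-3}(\Delta_t)\le C_m,\label{eq:var}\\
\sum_{t<T}\Delta_t\le C_m\log^{m-3}(e+\Theta_T).\label{eq:travel}
\end{gather}
If $\bigcap_tP_t$ has at least $r$ vertices, then
$\sum_t\ph_{m-r}(\Delta_t)<\infty$.
\end{thm}

\section{Comparison with the theorem of Lorenz and Lorenz and with
Lyapunov methods}\label{sec:comp}
The main theorem of \cite{LL} assumes that all $f_t$ belong to an
equicontinuous family $F$ of $y$-averaging maps for which
\[\delta(x)=\inf_{f\in F}d_H\bigl(V(f(x)),V(x)\bigr)\]
is positive unless $x$ is a consensus. The points $f(x)$, $f\in F$, lie in
the compact set $V(x)^n$, and $y$ is continuous. Hence the functions under
the infimum are equicontinuous and $\delta$ is continuous. That theorem is
therefore contained in the case $\lambda_t=1$ of Theorem~\ref{thm:main},
and so is Krause's theorem \cite{Krause} for a single map. Its proof
extracts a proper limit map by the Arzel\`a--Ascoli theorem. This is not
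possible for fading margins, where the limit may be the identity.

Moreau \cite{Moreau}, and after him Angeli and Bliman \cite{AB}, use a
set-valued Lyapunov function together with a measure of its size. The
diameter is not a suitable measure under \eqref{eq:proper}, since it can
stay constant while the hull shrinks. The mean width $w$ does better.
Longinetti, Manselli and Venturi \cite[Prop.~3.3]{LMV} show that
\[d_H(P,Q)^d\le c_d(\diam P)^{d-1}(w(P)-w(Q))\]
for convex bodies $Q\subset P\subset\R^d$. This already allows one to
remove equicontinuity, and it gives consensus when
$\sum\lambda_t^d=\infty$. But it misses $\lambda_t=t^{-\alpha}$ for
$1/d<\alpha<1$, which Theorem~\ref{thm:main} covers for every $m$. The loss
cannot be avoided entirely by choosing another measure. By
Theorem~\ref{thm:sharp}, no bounded measure decreases by at least $d_H$
along all nested quadrilaterals in a fixed disc.

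Later work relaxes other assumptions. Matkowski and Pasteczka \cite{MP}
treat one continuous map of scalar means which contracts only after a
state-dependent number of steps. Lorenz \cite{Lorenz} obtains consensus
for stochastic matrices with positive diagonals from a divergent sum of
minimal positive weights of block products. Paz et al.\ \cite{Paz} use
lower bounds on cumulative influence, in the tradition of Hajnal
\cite{Hajnal}. These results assume that suitable blocks of steps
contract or mix. They do not tell which one-step Hausdorff margins produce
such blocks, and to our knowledge the thresholds above are new.

Two ideas in the proofs are borrowed. Paying for the movement of a point
by the decrease of a support function is familiar from steepest descent
curves \cite{LMV} and from the chasing of nested convex bodies by the
Steiner point \cite{BKLLS}. In Lemma~\ref{lem:select} the moving point has
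to be one of the $m$ given points, which requires a different argument.
The logarithmic coordinates in Lemma~\ref{lem:add} are those of Hilbert's
projective metric, as used by Birkhoff \cite{Birkhoff}.

\section{Examples and Counterexamples}\label{sec:ex}
\begin{ex}[Two agents on a line]
The first two examples of \cite[Section IV]{LL} have $d=1$ and margins
$4^{-t}|x^1-x^2|$ and $|x^1-x^2|/t$. The second reaches consensus and the
first does not. Here we may take $m=3$, and the test
$\sum\lambda_t=\infty$ separates the two.
\end{ex}

\begin{ex}[Harmonic margins]
Let $y=\mathrm{id}$, $S=\R^d$, $d\ge2$ and $\lambda_t=1/(t+1)$. The series
$\sum\ph_k(\lambda_t)$ diverges exactly for $k\le1$. So consensus is
guaranteed if and only if $n\le4$. Under summable perturbations it is
guaranteed if and only if $n\le3$. For $n\ge5$ the limit hull has at most
$n-2$ vertices, and this number is attained.
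\end{ex}

\begin{ex}[Damped updates]\label{ex:damp}
Let $y=\mathrm{id}$ and let $(g_t)$ satisfy \eqref{eq:proper} with all
margins equal to $1$, for instance by the assumptions of \cite{LL}. Put
\[f_t^i(x)=(1-\beta_t^i(x))\,x^i+\beta_t^i(x)\,g_t^i(x),\]
with arbitrary, possibly discontinuous, gains
$\lambda_t\le\beta_t^i\le\min\{1,c\lambda_t\}$. Then
\[V(f_t(x))\subset(1-\lambda_t)V(x)+\lambda_tV(g_t(x)).\]
Comparing support functions shows that $(f_t)$ is $\lambda$-proper, and it
has small steps. Thus $\sum\lambda_t=\infty$ gives consensus for all $n$
and $d$. Conversely, let every agent move the fraction $\lambda_t/2$ of the
way to the centroid. This system is $\lambda$-proper with small steps, and
the diameter is multiplied by $\prod(1-\lambda_t/2)$. The product is
positive if $\sum\lambda_t<\infty$.
\end{ex}

\begin{ex}[A consensus with a large hull]\label{ex:hull}
Let $S=\R$, $n=2$ and $V(x)=[-M(x),M(x)]$, where
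$M(x)=\max_i|x^i|+|x^1-x^2|$. The map $f^1(x)=f^2(x)=-(x^1+x^2)/2$ is
continuous and averaging, and it shrinks the hull strictly unless $x$ is a
consensus. Yet it exchanges $(1,1)$ and $(-1,-1)$, so this solution does
not converge.
\end{ex}

\appendices
\section{Proofs}
Until the end of the proof of Theorem~\ref{thm:chain}, $C$ denotes
constants that depend only on $m$, unless stated otherwise. The ratio
$\ph_k(s)/s$ is nondecreasing, and $L(s)\le(1+\log M)L(Ms)$ for $M\ge1$.
Hence, for $0\le k\le m$ and $0\le\theta\le1\le M$,
\begin{equation}\label{eq:phi}
\begin{gathered}
\ph_k(\theta s)\le\theta\ph_k(s),\quad
\ph_k(Ms)\le M(1+\log M)^k\ph_k(s),\\
\ph_k(s+s')\le C\bigl(\ph_k(s)+\ph_k(s')\bigr).
\end{gathered}
\end{equation}

The plan for Theorem~\ref{thm:chain} is to rebuild $P_t$ from its spanning
points, adding one at a time. The first three points can be chosen so that
their hull has bounded length in the Hausdorff metric. Each further point
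costs one logarithm. All choices are made by the following lemma.

Call $W\subset\R^b$ a \emph{test set} if it consists of $N=b(2m)^{m+1}$
vectors, any $b$ of which are linearly independent. Every nonempty open
set contains a test set.

\begin{lem}\label{lem:select}
Let $W$ be a test set and let $X_0,\dots,X_T\subset\R^b$ be nonempty sets
of at most $m$ points. Suppose that
$H_t(w)=\max_{p\in X_t}\langle p,w\rangle$ is nonincreasing in $t$ for each
$w\in W$. Then there are $p_t\in X_t$, each attaining $H_t(w)$ for some
$w\in W$, such that
\[
\sum_{t<T}\|p_{t+1}-p_t\|\le C_W\max_{w\in W}\bigl(H_0(w)-H_T(w)\bigr).
\]
The constant $C_W$ depends only on $W$.
\end{lem}

\begin{IEEEproof}
Let $\Omega=\max_W\|w\|$. Choose $\Gamma$ such that
$\|v\|\le\Gamma\max_{w\in W'}|\langle v,w\rangle|$ for all $v$ and all
$b$-element subsets $W'\subset W$. For $p\in\R^b$ let
$r_1(t,p)\le\dots\le r_N(t,p)$ be the residuals
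$|H_t(w)-\langle p,w\rangle|$, $w\in W$, in increasing order. Define
$c_N,\dots,c_1$ recursively, and then $\Phi_t$, by
\[
c_i=\Gamma\Bigl(1+\Omega\sum_{l>i}c_l\Bigr),\qquad
\Phi_t(p)=\sum_ic_i\,r_i(t,p).
\]
At each time assign to every $w\in W$ one maximizer in $X_t$, called its
owner. We claim that for all $t$ and $p$ there is an owner $q$ with
\begin{equation}\label{eq:key}
\Phi_t(q)+\|q-p\|\le\Phi_t(p).
\end{equation}

Count the vectors owned by each point of $X_t$. One of the $m+1$ intervals
$[b(2m)^{l-1},b(2m)^l)$, $1\le l\le m+1$, contains none of these counts.
Let $i$ be its right end. The points that own fewer than $i$ vectors then
own fewer than $i/2$ vectors together. So among the $i$ vectors with the
smallest residuals at $p$, more than $i/2\ge mb$ belong to points that own
at least $i$ vectors. One such point $q$ owns at least $b$ of them, and
therefore $\|q-p\|\le\Gamma r_i(t,p)$. Moreover $r_l(t,q)=0$ for $l\le i$,
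and $r_l(t,q)\le r_l(t,p)+\Omega\|q-p\|$ for $l>i$. The definition of
$c_i$ now gives \eqref{eq:key}.

Let $p_0$ minimize $\Phi_0$ among the owners at time $0$. By
\eqref{eq:key} it minimizes $\Phi_0$ on $\R^b$. Obtain $p_{t+1}$ from $p_t$
by \eqref{eq:key} at time $t+1$. Then the length of the path is at most
\[
\sum_{t<T}\bigl(\Phi_{t+1}(p_t)-\Phi_t(p_t)\bigr)
+\Phi_0(p_T)-\Phi_T(p_T).
\]
Finally,
$|\Phi_t(p)-\Phi_{t'}(p)|\le(\sum_ic_i)\sum_w|H_t(w)-H_{t'}(w)|$, and the
resulting sums telescope by monotonicity.
\end{IEEEproof}

For the next two lemmas fix a finite chain $z(0),\dots,z(T)$ with
$\diam P_0\le1$. We may assume that it lies in $\R^{m-1}$. A
\emph{$j$-frame} is a sequence $K_t=\conv\{z^i(t):i\in J_t\}$, where each
$J_t$ is a set of $j$ indices. Put
\[
U_k(K)=1+\max_{t_0<t_1<\cdots}\sum_l
\ph_k\bigl(d_H(K_{t_l},K_{t_{l+1}})\bigr).
\]
Thus $U_0(K)-1$ is the \emph{length} $\sum_td_H(K_t,K_{t+1})$.
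Lemma~\ref{lem:select}, applied to the points $z^i(t)$, gives a $1$-frame
of length at most $C$. The only $m$-frame is $(P_t)$.

\begin{lem}\label{lem:add}
For every $j$-frame $K$ with $1\le j<m$ there is a $(j+1)$-frame $K'$ such
that
\begin{enumerate}
\item[(i)] $U_{k+1}(K')\le CU_k(K)$ for $0\le k<m$;
\item[(ii)] $U_0(K')\le C\log(e+\Theta_T)\,U_0(K)$;
\item[(iii)] $U_0(K')\le CL(\eta)\,U_0(K)$ if $d_H(P_t,K_t)\ge\eta>0$ for
all $t$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
1) \emph{Windows.} We divide time into consecutive windows. If a window
starts at $s$, its scale is $h=d_H(P_s,K_s)\le1$. If $h=0$, the window is
$\{s\}$ and we add any unused index. Otherwise it is the longest interval
starting at $s$ on which
\[d_H(K_t,K_s)\le h/8,\qquad d_H(P_t,K_t)\ge h/2.\]
In either case $d_H(P_t,K_t)\le9h/8$ throughout the window.

Let $s_l$ and $h_l$ be the starts and scales, and let
$a_l=d_H(K_{s_l},K_{s_{l+1}})$. Nestedness gives $h_{l+1}\le h_l+a_l$. By
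construction $h_{l+1}\le h_l/2$ or $h_l\le8a_l$. Hence
$\ph_k(h_{l+1})\le\frac12\ph_k(h_l)+\ph_k(9a_l)$, and summation yields
\begin{equation}\label{eq:scales}
\sum_l\ph_k(h_l)\le CU_k(K).
\end{equation}

2) \emph{Coordinates in a window.} Fix a window $I$ with start $s$ and
scale $h>0$. The last polytope of the window contains a point at distance
at least $3h/8$ from $K_s$. By separation there is an affine function
$\ell$ with gradient of norm $1/h$ and $\max_{K_s}\ell=-1/8$ which is at
least $1/4$ at this point. For all $t\in I$ we get
\[
\ell\le0\text{ on }K_t,\qquad \tfrac14\le\max_{P_t}\ell\le1.
\]
The polytope $Q=P_s+[-h,h]^{m-1}$ has at most $m2^{m-1}$ vertices, and so
it has $b\le C$ facets. Write $Q=\{\psi_1\ge0,\dots,\psi_b\ge0\}$ with
affine functions $\psi_a$ whose gradients are unit vectors. On $P_s$ all
$\psi_a$ are at least $h$.

For each possible $b$ fix a test set $W\subset\R^b$ of vectors with
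positive entries that sum to one. It is obtained by normalizing a test set
in the positive orthant. For $w\in W$ the weighted geometric mean
$G_w=\prod_a\psi_a^{w_a}$ is concave and positive on $P_s$. Let
$\eps=1/(8m)$. For $c\in\{0,\eps,\dots,m\eps\}$ let $X_t^c$ be the set of
vectors
\[
\Bigl(\log\frac{\ell(z^i(t))-c}{\psi_a(z^i(t))}\Bigr)_{a=1}^b,
\qquad\text{where }\ell(z^i(t))>c.
\]
This set is nonempty, and its support function at $w\in W$ is
\[
H_t^c(w)=\log\max_i\frac{\ell(z^i(t))-c}{G_w(z^i(t))}.
\]
For $M>0$ the function $\ell-c-MG_w$ is convex. If it is nonpositive at
all $z^i(t)$, it is therefore nonpositive at all $z^i(t+1)$. So $H_t^c(w)$
is nonincreasing in $t$.

3) \emph{Blocks.} Put
\[
\tau=\max_{t\in I}\|z(t)-z(s)\|\le1,\qquad\Lambda=\log(e+\tau/h).
\]
For each $t\in I$, one of the $m+1$ intervals $(c,c+\eps)$ contains none of
the values $\ell(z^i(t))$. Choose such a $c$, and for each $w\in W$ choose
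an index $i_w$ that attains $H_t^c(w)$. Call $(c,(i_w)_w)$ the type of $t$.
There are at most $C$ types.

Let $t<t'$ have the same type. At both $z^{i_w}(t)$ and $z^{i_w}(t')$ the
value of $\ell-c$ lies in $[\eps,1]$. The values of each $\psi_a$ at these
two points differ by a factor of at most $1+2\tau/h$. Hence
$H_t^c(w)-H_{t'}^c(w)\le C\Lambda$.

Divide $I$ into blocks, each running from the first remaining time to the
last time of the same type. There are at most $C$ blocks. On each block
apply Lemma~\ref{lem:select} to $X_t^c$, with $c$ from the type of its
first time. This gives a path $p_t\in X_t^c$ of length at most $C\Lambda$.
Let $q_t=z^{i(t)}(t)$ be a point that produces $p_t$. Since
$\ell(q_t)>0$, we have $i(t)\notin J_t$. Add this index, so that
$K'_t=\conv(K_t\cup\{q_t\})$.

4) \emph{Movement of $K'$.} Let $t,t'$ be in one block, and put
$\rho=\|p_t-p_{t'}\|$ and $\theta=\min\{1,2\rho\}$. The ratios
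$\psi_a(q_{t'})/\psi_a(q_t)$ differ from each other by factors of at most
$e^{2\rho}$. At least one of them is at least $1$, because $Q$ is bounded.
So all are at least $e^{-2\rho}\ge1-\theta$. This means that
\[q_{t'}=(1-\theta)q_t+\theta q\quad\text{for some }q\in Q.\]
(If $\theta=0$, boundedness of $Q$ gives $q_{t'}=q_t$.) Every point of $Q$
is within $Ch$ of $K_t$. The same holds with $t$ and $t'$ exchanged, so
\[d_H(K'_t,K'_{t'})\le d_H(K_t,K_{t'})+Ch\theta.\]
For times in different blocks or windows we use
$K_t\subset K'_t\subset P_t$ instead:
\[
d_H(K'_t,K'_{t'})\le d_H(K_t,K_{t'})+d_H(P_t,K_t)+d_H(P_{t'},K_{t'}).
\]
An increasing sequence of times enters and leaves each block at most once.
With \eqref{eq:phi} we obtain, for $0\le k\le m$,
\begin{equation}\label{eq:master}
U_k(K')\le CU_k(K)+C\sum_{l:\,h_l>0}\ph_k(h_l)\Lambda_l,
\end{equation}
where $\Lambda_l$ and $\tau_l$ are the values of $\Lambda$ and $\tau$ in
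window $l$.

5) \emph{Conclusion.} We have $\Lambda_l\le2L(h_l)$ and
$\ph_{k+1}L=\ph_k$. So \eqref{eq:scales} and \eqref{eq:master} give (i) and
(iii). By concavity of the logarithm,
\[
h_l\Lambda_l\le h_l\log(e+\Theta_T)+\frac{\tau_l}{e+\Theta_T}.
\]
Since $\sum\tau_l\le\Theta_T$, (ii) follows as well.
\end{IEEEproof}

\begin{lem}\label{lem:three}
There is a $3$-frame of length at most $C$.
\end{lem}

\begin{IEEEproof}
1) \emph{Windows.} Let $D_t=\diam P_t$, and let $\omega_t\le D_t$ be the
least number such that $P_t$ lies within distance $\omega_t$ of a line.
Put $\sigma_t=\frac12\sqrt{\omega_tD_t}$. All three sequences are
nonincreasing. A window starting at $s$ with $\omega_s>0$ is the longest
interval on which
\[\omega_t\ge\omega_s/2,\qquad D_t\ge D_s-\sigma_s.\]
If $\omega_s=0$, all remaining times form the last window. There the $P_t$
are nested segments or points, and we take $K_t=P_t$, with length at most
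$1$.

For consecutive starts $s<s'$ we have $\sigma_s\le D_s-D_{s'}$ or
$\sigma_{s'}\le\sigma_s/\sqrt2$. So the sum of $\sigma_s$ over all starts is
at most $C$. Projecting onto an optimal line for $P_s$ gives
\[
d_H(P_s,P_{s'})\le D_s-D_{s'}+4\omega_s\le D_s-D_{s'}+8\sigma_s.
\]
It therefore suffices to find, in each window with $\omega_s>0$, a
$3$-frame of length at most $C\sigma_s$ with $d_H(K_t,P_s)\le C\sigma_s$.

2) \emph{Coordinates.} This claim is invariant under scaling. So let the
last polytope $P^*$ of the window have diameter $1$, attained at
$o=(0,0)$ and $o'=(1,0)$ in orthogonal coordinates
$(\xi,\zeta)\in\R\times\R^{m-2}$. Write $\sigma=\sigma_s$ and
$h=\omega_s/2$. Then $1\le D_s\le1+\sigma\le2$ and
$\sigma^2\le h\le2\sigma^2$. On $P_s$ we have
\[-\sigma\le\xi\le1+\sigma,\qquad\|\zeta\|\le12h.\]
The first bound follows from $D_s\le1+\sigma$. For the second, note that
$\|\zeta(p)\|=\|(o'-o)\wedge(p-o)\|$. The two factors have norms $1$ and at
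most $2$, and their components orthogonal to an optimal line have norms at
most $2\omega_s$. So the product has norm at most $6\omega_s$.

Some $z^*\in P^*$ has $\|\zeta(z^*)\|\ge h$. Rotate the $\zeta$-coordinates
so that $\nu=\zeta_1/h$ satisfies $\nu(z^*)\ge1$.

3) \emph{A selection rule.} Let $\chi$ be one of the functions
$\xi/\sigma$, $(1-\xi)/\sigma$, $\xi$. Each is at least $-1$ on $P_s$. Let
$z$ lie in $P_t$ for all $t$ in a subinterval of the window, let
$\chi(z)\le M$ with $M\ge1$, and fix a sign. We claim that on this
subinterval one can choose $q_t$ among the $z^i(t)$ such that
\begin{equation}\label{eq:rule}
\pm\nu(q_t)\ge\pm\nu(z)-\tfrac18,\qquad\chi(q_t)\le C(M),
\end{equation}
and such that the path $(\chi(q_t),\zeta(q_t)/h)$ has length at most
$C(M)$. Here $C(M)$ depends only on $m$ and $M$.

To see this, let $\eps=1/(16M+208)$. Fix a test set of vectors
$(-\alpha,u)$ with $\eps<\alpha<2\eps$ and
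$\|u\mp(1,0,\dots,0)\|<\eps$. Apply Lemma~\ref{lem:select} to the images of
the $z^i(t)$ under the affine map $(\chi,\zeta/h)$. The support functions
on the test set lie between $-2\eps M-24$ and $2\eps+24$, which bounds the
length. A maximizer $q$ satisfies
\[
\alpha(\chi(q)-\chi(z))\le\langle u,\zeta(q)-\zeta(z)\rangle/h\le48.
\]
Hence $\chi(q)\le M+48/\eps$ and
$\pm(\nu(q)-\nu(z))\ge-2\eps(M+1)-24\eps=-1/8$, as claimed.

4) \emph{The two ends.} Use the rule on the whole window with the minus
sign and $M=1$, first for $z=o$, $\chi=\xi/\sigma$ and then for $z=o'$,
$\chi=(1-\xi)/\sigma$. We get paths $A_t$ and $B_t$ of Euclidean length at
most $C\sigma$, on which $\nu\le1/8$, with
\[\xi(A_t)\le C_1\sigma,\qquad\xi(B_t)\ge1-C_1\sigma,\]
where $C_1=C(1)$.

Suppose first that $\sigma\ge1/(2C_1)$. Then every point and every segment
has Hausdorff distance at least $\omega_t\ge h\ge1/(4C_1^2)$ from $P_t$.
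Start with a $1$-frame and apply Lemma~\ref{lem:add}(iii) twice, to the
chain scaled by $1/2$. This gives a $3$-frame of length at most $C$. As
$\sigma$ is bounded below, it has the required properties.

Now let $\sigma<1/(2C_1)$. Then $A_t\ne B_t$, and $P_s$ is within $C\sigma$
of the segment $[A_t,B_t]$.

5) \emph{The third point.} Let $M=C_1+1$. Consider the times at which $P_t$
contains a point with $\nu\ge1/2$ and $\min\{\xi,1-\xi\}\le M\sigma$. They
form an initial part $I_1$ of the window, possibly empty. Take such a point
$z$ at the last time of $I_1$. Use the rule on $I_1$ with the plus sign and
the appropriate one of $\xi/\sigma$, $(1-\xi)/\sigma$. This gives $q_t$ with
$\nu(q_t)\ge3/8$ and Euclidean length at most $C\sigma$.

On the remaining part $I_2$ use the rule with the plus sign, $z=z^*$ and
$\chi=\xi$. Then $\nu(q_t)\ge7/8$, and so
$M\sigma<\xi(q_t)<1-M\sigma$ by the definition of $I_1$. The variation of
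$\xi(q_t)$ is at most $C$, and that of $\zeta(q_t)$ is at most $Ch$.

In both parts $A_t,B_t,q_t$ are distinct. They span a $3$-frame $K_t$ with
$d_H(K_t,P_s)\le C\sigma$. Its length on $I_1$ and the step from $I_1$ to
$I_2$ are at most $C\sigma$. For $t,t'\in I_2$, one of the segments
$[q_t,A_t]$, $[q_t,B_t]$ contains a point with first coordinate
$\xi(q_{t'})$. It is reached from $q_t$ after a fraction at most
$|\xi(q_{t'})-\xi(q_t)|/\sigma$ of the segment. Therefore
\[
\dist(q_{t'},K_t)\le\|\zeta(q_{t'})-\zeta(q_t)\|
+\frac{24h}{\sigma}|\xi(q_{t'})-\xi(q_t)|.
\]
Use this for consecutive times in both orders, and add the movement of
$A_t$ and $B_t$. The length on $I_2$ is at most
$C(\sigma+h+h/\sigma)\le C\sigma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:chain}]
Truncate the chain at $T$, take the frame of Lemma~\ref{lem:three}, and
apply Lemma~\ref{lem:add} $m-3$ times. Part (i) gives \eqref{eq:var}, as
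the bound does not depend on $T$. Part (ii) gives \eqref{eq:travel}.

Now let $P_\infty=\bigcap P_t$ have at least $r$ vertices. The polytopes in
$P_0$ with fewer than $r$ vertices form a compact set which does not
contain $P_\infty$. After discarding finitely many times, all of them have
distance at least some $\eta>0$ from every $P_t$. Start with a $1$-frame,
apply part (iii) $r-1$ times, and then apply part (i) $m-r$ times. This
bounds $\sum_{t<T}\ph_{m-r}(\Delta_t)$ independently of $T$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:mono}]
The terms with $\lambda_t\le t^{-2}$ are summable in both series. For the
others $L(\lambda_t)\le1+2\log t$. So convergence of the first series
implies convergence of the second. If the second converges, monotonicity
gives $\lambda_t=O((\log t)^k/t)$. Then $L(\lambda_t)\ge\frac12\log t$ for
large $t$ with $\lambda_t>0$, and the first series converges.
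\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The tuples $z(t)=y(x(t))$ form a chain with hulls $P_t=V(x(t))$, and $x(t)$
stays in the compact set $P_0^n\subset S^n$. If $P_\infty=\bigcap P_t$ is a
single point, all agents converge to it. Suppose it is not.

Every accumulation point $x^*$ of the solution has $V(x^*)=P_\infty$, by
continuity of $y$. So $x^*$ is not a consensus, and $\delta(x^*)>0$. By
compactness and lower semicontinuity there is $c>0$ with
$\delta(x(t))\ge c$ for all large $t$. Discarding the earlier times and
rescaling, we may assume that $\diam P_0\le1$ and
$\Delta_t\ge c\lambda_t$ for all $t$, with a new $c>0$.

In case (a) this contradicts \eqref{eq:var}, by \eqref{eq:phi}. In case (b)
let $\Sigma_T=\sum_{t<T}\lambda_t$. Then $\Theta_T\le c'\Sigma_T$ for some
$c'$, and \eqref{eq:travel} gives
\[c\Sigma_T\le C_m\log^{m-3}(e+c'\Sigma_T).\]
This is impossible as $\Sigma_T\to\infty$.
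\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:rate}]
We may assume that $D_T=\diam V(x(T))>0$. Start a new phase whenever the
diameter has dropped to at most half of its value at the start $s$ of the
current phase. Within a phase $\Delta_t/D_s\ge\lambda_t/2$. By
\eqref{eq:var} and \eqref{eq:phi}, each phase contributes at most a
constant $C$, depending only on $m$, to $\sum\ph_{m-3}(\lambda_t)$. If $j$
phases are complete at time $T$, then $D_T\le2^{-j}D_0$ and
$\sum_{t<T}\ph_{m-3}(\lambda_t)\le C(j+1)$. Take $c_m=(\log2)/C$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:pert}]
We restore nestedness by adding a dimension. Let $P_t=V(x(t))$ and
$\Delta_t=d_H(P_t,P_{t+1})$, and let $\eps_t$ be the summable errors. Then
$P_{t+1}\subset P_t+\eps_t\B$, so the sets $P_t+(\sum_{s\ge t}\eps_s)\B$
decrease. Hence $P_t$ converges to a set $P_\infty$, which is a polytope
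with at most $m$ vertices.

Suppose that $P_\infty$ has at least $r$ vertices. Since $S$ is closed, the
argument for Theorem~\ref{thm:main} applies to the accumulation points.
After discarding finitely many times we have $\sum\eps_t\le1/2$ and, for
some $c>0$,
\begin{equation}\label{eq:low}
c\lambda_t\le\Delta_t+\eps_t.
\end{equation}

Let $Z\subset\R^d$ be a simplex that contains all the sets $P_t+\B$. Put
$\eta_0=0$ and $\eta_{t+1}=(1-\eps_t)\eta_t+\eps_t$, so that
$\eta_t\le\eta_{t+1}\le1/2$. Define
\[
\tilde P_t=\conv\bigl((P_t\times\{\eta_t\})\cup(Z\times\{1\})\bigr).
\]
A point of $P_{t+1}$ has the form $p+\eps_tv$ with $p\in P_t$ and $v\in\B$,
and
\[
(p+\eps_tv,\eta_{t+1})=(1-\eps_t)(p,\eta_t)+\eps_t(p+v,1).
\]
So the $\tilde P_t$ are the hulls of a chain of $m+d+1$ points. Their limit
has at least $r+d+1$ vertices. After rescaling, Theorem~\ref{thm:chain}
gives $\sum\ph_{m-r}(\tilde\Delta_t)<\infty$, where
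$\tilde\Delta_t=d_H(\tilde P_t,\tilde P_{t+1})$.

For $p\in P_t$, the point $(p,\eta_t)$ is within $\tilde\Delta_t$ of some
point $(1-\theta)(p',\eta_{t+1})+\theta(z,1)$ with $p'\in P_{t+1}$, $z\in Z$
and $\theta\in[0,1]$. The last coordinate shows that
$\theta\le2\tilde\Delta_t$. Thus
\[\Delta_t\le(1+2\diam Z)\tilde\Delta_t+\eps_t.\]
With \eqref{eq:low} and \eqref{eq:phi} we get
$\sum\ph_{m-r}(\lambda_t)<\infty$, a contradiction.
\end{IEEEproof}

The counterexamples come from a recursive way of cutting off a corner. For
$1\le u\le2$ let $g_u(\xi)=\min\{\xi/u,1\}$ on $[0,\infty)$.

\begin{lem}\label{lem:cut}
Let $k\ge0$ and $M\ge1$ be integers, and let $1\le u_0<u_0+a\le2$. There
are concave piecewise affine functions
$g_{u_0}=G_0\ge\dots\ge G_M=g_{u_0+a}$, each with at most $k+2$ pieces,
such that
\[\max(G_i-G_{i+1})\ge c_k\,a\,\frac{\log^k(2M)}{M}\]
for all $i<M$. The constant $c_k>0$ depends only on $k$.
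\end{lem}

\begin{IEEEproof}
Call $\max(G_i-G_{i+1})$ the height of step $i$. For $u<v$ we have
$\max(g_u-g_v)\ge(v-u)/2$. This settles $k=0$, with $G_i=g_{u_0+ia/M}$.

Fix $q\ge1$ and $N=2^q$. We show by induction on $k$ that there is a
sequence of the required kind with $(Nq)^k$ steps, each of height at least
$\frac a2(2N)^{-k}$. For $k=0$ take a single step. For $k\ge1$ divide
$[u_0,u_0+a]$ into $N$ intervals $[u,v]$ of length $b=a/N$. We pass from
$g_u$ to $g_v$ as follows.

For $j=0,\dots,q-1$ in turn, let $G$ run through the sequence for $k-1$
that leads from $g_1$ to $g_2$. Put
\[
\tilde G(\xi)=\frac\xi u+\frac bu
\Bigl(G\Bigl(\frac{v-\xi}{2^jb}\Bigr)-1\Bigr)\quad(0\le\xi\le v),
\]
and $\tilde G=1$ on $[v,\infty)$. For $G=g_1$ this is $g_u$ with its graph
over $[v-2^jb,v]$ replaced by the chord. For $G=g_2$ it is the same with
$j+1$ in place of $j$. These intervals lie in $[0,v]$, because
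$2^qb=a<v$. So the $q$ sequences join to one decreasing sequence, which
starts at $g_u$ and stays above $g_v$.

Each $\tilde G$ is concave on $[0,v]$, is at most $1$, and equals $1$ at
$v$. Hence it is concave on $[0,\infty)$. It has at most one more piece
than $G$. The heights are multiplied by $b/u\ge a/(2N)$. Replace the last
function by $g_v$, which can only increase the last height. Doing this for
all $N$ intervals completes the induction.

Given $k\ge1$ and $M$, take the least $q\ge1$ with $(2^qq)^k\ge M$. Then
$(2^qq)^k\le4^kM$, and $q$ is at least a constant multiple of $\log(2M)$,
the constant depending on $k$. The heights are at least
$aq^k/(2\cdot8^kM)$. Merge steps until exactly $M$ remain.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
We first construct the hulls, in a plane in $\R^d$, and then the maps. Let
$k=m-r$.

1) \emph{The functions.} By Lemma~\ref{lem:mono} and Cauchy condensation,
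the numbers $2^j\lambda_{2^j-1}/(j+1)^k$, $j\ge0$, are summable. Normalize
them to numbers $a_j$ with sum $1$. For the steps
$2^j-1\le t<2^{j+1}-1$ use Lemma~\ref{lem:cut} with $M=2^j$, $a=a_j$ and
$u_0=1+\sum_{i<j}a_i$. This gives concave functions $G_t$ with at most
$k+2$ pieces which decrease from $g_1$ to the limit $g_2$. Since $\lambda$
is nonincreasing, there is $c>0$ with
\[\max(G_t-G_{t+1})\ge c\lambda_t\quad\text{for all }t.\]
All slopes lie in $[0,1]$. Let $u_t$ be the first point at which $G_t=1$.
Then $u_t$ increases from $1$ to the limit $2$.

2) \emph{The hulls.} For $r\ge3$ fix a convex piecewise affine function on
$[0,3]$ with exactly $r-2$ pieces whose graph joins $(0,0)$ to $(3,1)$. Let
$P_t$ be the region between this graph and that of $G_t$, and put
$\eps_t=0$. For $r=2$ let $P_t$ be the convex hull of the graph of $G_t$
over $[0,u_t]$, and put $\eps_t=u_{t+1}-u_t$. In this case
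$P_{t+1}\subset\conv(P_t\cup\{(u_{t+1},1)\})$.

In both cases $P_t$ has at most $k+r=m$ vertices,
$P_{t+1}\subset P_t+\eps_t\B$, and $\sum\eps_t\le1$. The limit of $P_t$ has
exactly $r$ vertices. The maximum of $G_t-G_{t+1}$ is attained at some
$\xi\le u_t$. The point $(\xi,G_t(\xi))\in P_t$ has distance at least
$c\lambda_t/\sqrt2$ from $P_{t+1}$, which lies below the graph of the
$1$-Lipschitz function $G_{t+1}$.

3) \emph{The maps.} Let $x(t)$ list the vertices of $P_t$, with repetitions
if needed. Choose row-stochastic matrices $A_t$ with
$\|A_tx(t)-x(t+1)\|\le\eps_t$. Put $D(x)=\diam V(x)$ and
$\gamma_t(x)=d_H(V(A_tx),V(x))$. By step 2 there is $\kappa\in(0,1]$ with
\[\gamma_t(x(t))\ge\kappa\lambda_tD(x(t))-\eps_t.\]
Let $\mu_t(x)=\max\{0,\kappa\lambda_tD(x)-\gamma_t(x)\}\le D(x)$, and let
$\overline{A_tx}$ be the centroid of the tuple $A_tx$. Define
\[
f_t^i(x)=(A_tx)^i+\frac{\mu_t(x)}{D(x)}
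\bigl(\overline{A_tx}-(A_tx)^i\bigr),
\]
and $f_t(x)=x$ if $x$ is a consensus.

The hull of $f_t(x)$ lies in $V(A_tx)\subset V(x)$, and its diameter is at
most $D(x)-\mu_t(x)$. Hence
\[
d_H\bigl(V(f_t(x)),V(x)\bigr)\ge\max\{\gamma_t(x),\mu_t(x)/2\}
\ge\tfrac\kappa3\lambda_tD(x).
\]
So $(f_t)$ is $\lambda$-proper with $\delta=\kappa D/3$.

The functions $\mu_t$, $D$ and $v=\overline{A_tx}-(A_tx)^i$ are Lipschitz
with absolute constants. The map $(\mu,v,D)\mapsto\mu v/D$ is Lipschitz on
the convex cone $\{0\le\mu\le D,\ \|v\|\le D\}$, since its derivative is
bounded there. Thus the $f_t$ have a common Lipschitz constant.

Finally $\mu_t(x(t))\le\eps_t$, and so
$\|f_t(x(t))-x(t+1)\|\le2\eps_t$. Therefore $x(t)$ is a perturbed solution,
and it is an exact solution for $r\ge3$.
\end{IEEEproof}

\begin{thebibliography}{11}
\bibitem{Moreau} L.~Moreau, ``Stability of multiagent systems with
time-dependent communication links,'' \emph{IEEE Trans. Autom. Control},
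vol.~50, no.~2, pp.~169--182, 2005.
\bibitem{AB} D.~Angeli and P.-A.~Bliman, ``Stability of leaderless
discrete-time multi-agent systems,'' \emph{Math. Control Signals Systems},
vol.~18, pp.~293--322, 2006.
\bibitem{Krause} U.~Krause, ``Compromise, consensus, and the iteration of
means,'' \emph{Elem. Math.}, vol.~64, pp.~1--8, 2009.
\bibitem{LL} J.~Lorenz and D.~A.~Lorenz, ``On conditions for convergence
to consensus,'' arXiv:0803.2211.
\bibitem{LMV} M.~Longinetti, P.~Manselli, and A.~Venturi, ``On steepest
descent curves for quasi convex families in $\R^n$,'' arXiv:1303.3721.
\bibitem{MP} J.~Matkowski and P.~Pasteczka, ``Mean-type mappings and
invariance principle,'' arXiv:2005.10623.
\bibitem{Lorenz} J.~Lorenz, ``Convergence to consensus in multiagent
systems and the lengths of inter-communication intervals,''
arXiv:1101.2926.
\bibitem{Paz} J.~Paz, S.~Knight, C.~Ram\'irez, C.~Rocha, and F.~Valencia,
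``Consensus via generating sets in multi-agent opinion dynamics under
changing influence, bias, and partial synchrony,'' arXiv:2612.29749.
\bibitem{Hajnal} J.~Hajnal, ``Weak ergodicity in non-homogeneous Markov
chains,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~54, pp.~233--246, 1958.
\bibitem{BKLLS} S.~Bubeck, B.~Klartag, Y.~T.~Lee, Y.~Li, and M.~Sellke,
``Chasing nested convex bodies nearly optimally,'' arXiv:1811.00999.
\bibitem{Birkhoff} G.~Birkhoff, ``Extensions of Jentzsch's theorem,''
\emph{Trans. Amer. Math. Soc.}, vol.~85, pp.~219--227, 1957.
\end{thebibliography}
\end{document}
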